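# Finding Triangle-free 2-factors by Opening Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple 2-matching in a graph is a set of edges that meets each node at most twice. Hartvigsen proved that a largest simple 2-matching without triangles can be found in polynomial time in any simple graph, and hence so can a triangle-free 2-factor when one exists. We give a short proof of this theorem. Our algorithm calls an ordinary maximum simple 2-matching algorithm as a black box, on graphs in which some triangles have been replaced by pairs of pendant edges. It handles no blossoms and makes no case analysis of overlapping triangles. Its time bound is polynomial but larger than those of the earlier cardinality algorithms. We also derive the augmenting path theorem and, using the classical formula for simple 2-matchings, the min-max and Tutte-type theorems for the problem.

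Keywords: matchings; restricted 2-factors; jump systems

## 1 Introduction

All graphs in this paper are finite, undirected and simple. A *2-matching* of $G=(V,E)$ is a set $M\subseteq E$ with at most two edges at each node. (These are usually called simple 2-matchings; we consider no other kind.) It is a *2-factor* if it has exactly two edges at each node, that is, if $|M|=|V|$. A *triangle* is the edge set of a cycle of length 3, and $M$ is *tri-free* if it contains no triangle. We write $\nu(G)$ for the maximum cardinality of a 2-matching and $\nu_3(G)$ for that of a tri-free 2-matching.

Excluding short cycles brings 2-factors closer to Hamilton cycles. If all cycles of length at most 5 are excluded, the existence problem is NP-hard, by a result of Papadimitriou (see [2]). If only triangles are excluded, we have the following theorem of Hartvigsen [6, 7].

**Theorem 1.** *There is a deterministic polynomial-time algorithm that finds a maximum cardinality tri-free 2-matching in any graph. In particular, it finds a tri-free 2-factor whenever one exists.*

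Our purpose is to give a short proof of Theorem 1. The proof uses one outside result: *a maximum cardinality 2-matching of a graph can be found in polynomial time.* This follows from Tutte's reduction [18] and Edmonds' matching algorithm [5].

### 1.1 Related work

Hartvigsen first proved Theorem 1 in his thesis [6]. His published proof [7] takes 82 pages. It extends Edmonds' alternating forest by 24 kinds of substructure and gives the time bound $O(|V|^3|E|^2)$. Paluch [14] gave the simplest earlier proof known to us, with the bound $O(|V||E|)$. She first proves a decomposition theorem that restricts the augmenting paths to be considered. She then modifies the blossom search so that half-edges are removed and restored as the search proceeds. Mömke [12] has recently solved the weighted problem, in a paper of over 80 pages, using a linear program built from distributions on sets of up to 462 nodes.

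Simpler arguments are known for weaker results. Bosch-Calvo, Grandoni and Jabal Ameli [1] gave an approximation scheme, whose analysis was simplified by Kobayashi and Noguchi [10]. The case of edge-disjoint forbidden triangles is treated by Kobayashi [9] and by Iwamasa, Kobayashi and Takazawa [8].

Our proof needs no decomposition theorem and never looks inside the matching algorithm. The price is speed: we do not match the time bounds of [7] or [14].

Several ingredients come from earlier work.

- The exchange property in Section 2 is essentially Cunningham's theorem [3] that the degree sequences of tri-free 2-matchings form a jump system. The augmenting path theorem is due to Russell [16]. Stronger decomposition theorems appear in [10, 14], and a similar one-edge step is used by Noguchi and Terao [13]. We prove the version that we need.
- Our certificates of optimality, and the word "tip", are modelled on the tri-petals of [7].
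- Solving the unrestricted problem first and then reacting to a forbidden cycle follows the spirit of Pap [15].
- Keeping a list of solutions instead of a search forest recalls the matching algorithm of Lovász and Plummer [11, Chapter 9]. The way we use the list resembles learning in constraint satisfaction [4].

We have not found Propositions 4–6, or the algorithm built from them, in the literature.

### 1.2 Overview of the paper

To *open* a triangle, we delete its edges and attach pendant edges to two of its three nodes. This cannot decrease $\nu_3$. So a tri-free 2-matching $M$ is maximum if, after some triangles are opened, even an unrestricted 2-matching cannot have more than $|M|$ edges. The algorithm searches for such a family of openings, using two facts.

The first fact concerns a larger 2-matching $N$ that contains a triangle $T$. There are three ways to open $T$. If each of them admits a tri-free 2-matching as large as $N$, then $T$ can be removed from $N$ with no loss of cardinality and no new triangle.

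Used recursively, this gives an exponential algorithm. The second fact is that a larger tri-free 2-matching, found after many openings, yields one that needs at most two of them. There are only polynomially many such pairs, so we can record them and never repeat one.

The second fact requires $M$ to have zero or two edges in each opened triangle. We maintain this by adjusting $M$ before each opening.

### 1.3 Organization of the paper

Section 2 proves the exchange property and the augmenting path theorem. Section 3 introduces openings, and Section 4 states the min-max and Tutte-type theorems. Sections 5 and 6 describe the algorithm. The remaining proofs are in Section 7. Sections 4 and 7.3 are not needed for Theorem 1.

## 2 An augmenting path theorem

For an edge set $A$, let $d_A$ be its degree vector and $\operatorname{tri}(A)$ the set of triangles it contains. Let $\chi_v$ be the unit vector of node $v$, and let $V(T)$ be the node set of a triangle $T$. Throughout, "we can find" means in deterministic polynomial time.

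An *alternating path* for $A$ is a walk with no repeated edge whose edges are alternately in and outside $A$. Nodes may repeat. If $M$ is a tri-free 2-matching, an alternating path $P$ for $M$ is *augmenting* if its first and last edges are outside $M$ and $M\Delta P$ is a tri-free 2-matching.

**Observation 1** (see also [10]). If a 2-matching contains exactly two edges of a triangle $T$, then neither lies in a triangle of the 2-matching. Indeed, they are its only edges at their common node, so a triangle using one would use both and would equal $T$.

**Proposition 1.** *Let $A$ and $B$ be 2-matchings, and let $u$ be a node with $d_A(u)<d_B(u)$. We can find a node $v$ and a 2-matching $A'\subseteq A\cup B$ such that $\operatorname{tri}(A')\subseteq\operatorname{tri}(A)\cup\operatorname{tri}(B)$, the set $A\Delta A'$ is an alternating path for $A$, and one of the following holds:*

- $(+)$ $\;d_{A'}=d_A+\chi_u+\chi_v$ *and* $d_{A'}(v)\le d_B(v)$, *where possibly $v=u$;*
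- $(-)$ $\;d_{A'}=d_A+\chi_u-\chi_v$ *and* $d_A(v)>d_B(v)$.

We call this operation *moving $A$ toward $B$ at $u$*. In both outcomes, $d_A(v)\ne d_B(v)$.

*Proof.* Call a triangle *bad* if it is in neither $\operatorname{tri}(A)$ nor $\operatorname{tri}(B)$. We maintain a 2-matching $C\subseteq A\cup B$ with no bad triangle, and a node $x$, such that
$$d_C=d_A+\chi_u-\chi_x\qquad\text{and}\qquad d_C(x)<d_B(x).$$
Initially $C=A$ and $x=u$. Since $d_C(x)\le1$, adding an edge $xy$ to $C$ creates at most one triangle, whose third node is the neighbor of $x$ in $C$.

We first choose $xy\in B-C$ so that

$(*)$ if $C+xy$ contains a bad triangle $xyz$, then $yz\notin B$.

Take any $xy\in B-C$ and suppose $(*)$ fails. Then $xy,yz\in B$, so $xz\notin B$. As $d_B(x)>d_C(x)=1$, there is a second edge $xy'\in B-C$. The two edges of $C$ at $z$ are $zx$ and $zy$, so $xy'$ creates no triangle. We use it instead.

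If $C+xy$ has no bad triangle and $d_C(y)<d_B(y)$, stop with $A'=C+xy$ and $v=y$. This is outcome $(+)$.

Otherwise, choose an edge $yz\in C-B$ as follows. If there is a bad triangle, take the edge given by $(*)$. If there is none, take any such edge; one exists because $d_C(y)\ge d_B(y)$ and $xy\in B-C$. Replace $C$ by $C+xy-yz$. This is a 2-matching with no bad triangle and with degree vector $d_A+\chi_u-\chi_z$. If now $d_C(z)<d_B(z)$, repeat with $x=z$. If not, then $z\ne u$ and $d_A(z)>d_B(z)$, and we stop with outcome $(-)$ and $v=z$.

We add only edges of $B-A$ and remove only edges of $A-B$. Hence the changed edges form an alternating path, and there are at most $|B|$ rounds. □

**Proposition 2.** *Let $A$ and $B$ be 2-matchings with $|B|>|A|$. We can find nodes $u,v$, possibly equal, and a 2-matching $A'\subseteq A\cup B$ such that $d_{A'}=d_A+\chi_u+\chi_v$, $\operatorname{tri}(A')\subseteq\operatorname{tri}(A)\cup\operatorname{tri}(B)$, and $A\Delta A'$ is an alternating path for $A$.*

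*Proof.* While some node $w$ has $d_B(w)<d_A(w)$, move $B$ toward $A$ at $w$. Each move lowers $\|d_A-d_B\|_1$, does not lower $|B|$, and enlarges neither $A\cup B$ nor $\operatorname{tri}(A)\cup\operatorname{tri}(B)$. At the end, $d_B\ge d_A$ and $|B|>|A|$. Now move $A$ toward $B$ at a node $u$ with $d_A(u)<d_B(u)$. Outcome $(-)$ is impossible. □

An augmenting path increases the cardinality by one. So Proposition 2, applied to tri-free $A$ and $B$, gives Russell's theorem.

**Theorem 2.** *A tri-free 2-matching is of maximum cardinality exactly when it has no augmenting path.*

## 3 Opened triangles

A *tipped triangle* is a pair $(T,t)$, where $T$ is a triangle and $t\in V(T)$ is its *tip*. To *open* $(T,t)$, delete the three edges of $T$ and join each of the two nodes of $V(T)-t$ to a new node of its own. The two new edges are called *stubs*.

A *packing* is a set $S$ of tipped triangles that are pairwise edge-disjoint. Let $G_S$ be the graph obtained from $G$ by opening all members of $S$. The triangles of $G_S$ are the triangles of $G$ that share no edge with a member of $S$.

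**Proposition 3.** *Let $S'\subseteq S$ be packings. Given a tri-free 2-matching $Y$ of $G_{S'}$, we can find a tri-free 2-matching of $G_S$ with the same cardinality. In particular, $\nu_3(G)\le\nu(G_S)$.*

*Proof.* Open the members $(T,t)$ of $S-S'$ one at a time. If $Y$ has two edges of $T$, they cover $V(T)$; replace them by the two stubs. If $Y$ has one edge of $T$, replace it by the stub at one of its endnodes other than $t$. No old node gains degree, and a stub lies in no triangle. □

**Example** (compare [7, Figure 3]). Take triangles $tbc$, $bpq$ and $crs$, and attach a pendant edge to each of $p,q,r,s$. The triangle $tbc$ together with two paths of length 3 is a 2-matching with 9 edges. Opening $tbc$ with tip $t$ leaves an isolated node and two triangles with a pendant edge at every node. Each of these two components holds at most 4 edges of a 2-matching. Hence $\nu_3=8$.

## 4 A min-max theorem

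Let $H$ be a graph and let $U,W$ be disjoint node sets. A *piece* is the node set of a component of $H-U-W$. For a node $v$ in a piece, let $p(v)$ be the number of edges from $v$ to $W$, and let $p(K)=\sum_{v\in K}p(v)$. With $\gamma(W)$ denoting the set of edges inside $W$, put
$$h_H(U,W)=2|U|+|\gamma(W)|+\sum_{\text{pieces }K}\left(|K|+\left\lfloor \frac{p(K)}2\right\rfloor\right).$$
The classical formula for 2-matchings [17, Theorem 32.1, with $b=2$ and $c=1$] is
$$\nu(H)=\min_{U,W}h_H(U,W).\tag{1}$$

For a packing $S$ of $G$ and disjoint $U,W\subseteq V$, let $W_S$ consist of $W$ and all the new nodes of $G_S$. Define
$$h(S,U,W)=h_{G_S}(U,W_S).$$
Pieces and the numbers $p(v)$ now refer to $G_S$, $U$ and $W_S$.

**Theorem 3.** *For every graph $G$,*
$$\nu_3(G)=\min_S\nu(G_S)=\min_{S,U,W}h(S,U,W).$$
*The last minimum is attained by a triple with the following properties.*

**C1:** *Each member of $S$ has its tip in $W$, no node in $U$, and no two nodes in the same piece.*

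**C2:** *Each node $v\in V-U-W$ has $p(v)\le1$.*

**C3:** *For each piece $K$, either $p(K)=0$, or $p(K)$ is odd and $|K|\ge2$.*

Proposition 3 and (1) give $\nu_3(G)\le\nu(G_S)\le h(S,U,W)$. The rest is proved in Section 7.3, where we also recover the formula of [7] in terms of tri-blossom clusters. The Tutte-type theorem is an immediate consequence.

**Theorem 4.** *A tri-free 2-factor of $G$ exists exactly when $h(S,U,W)\ge|V|$ for every packing $S$ and all disjoint $U,W\subseteq V$.*

## 5 Structures for the algorithm

**Definition:** A tri-free 2-matching $M$ of $G$ *fits* a packing $S$ if $|M\cap T|\in\{0,2\}$ for every $(T,t)\in S$. In that case, let $M_S$ be obtained from $M$ by replacing each nonempty $M\cap T$ with the two stubs of $(T,t)$. As in Proposition 3, $M_S$ is a tri-free 2-matching of $G_S$ with $|M_S|=|M|$.

The algorithm maintains $M$, $S$ and a list of *records*, with three properties.

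**A1:** $M$ is a tri-free 2-matching of $G$ that fits the packing $S$.

**A2:** Each record is a pair $(S',Y)$. Its *key* $S'$ is a packing with one or two members, and $Y$ is a tri-free 2-matching of $G_{S'}$ with $|M|+1$ edges.

**A3:** No key is a subset of $S$.

**Definition:** Let $T$ be a triangle of $G_S$ and let $t\in V(T)$. We call $(T,t)$ *blocked* if some key is a subset of $S\cup\{(T,t)\}$.

If $(T,t)$ is blocked, Proposition 3 turns the corresponding record into a tri-free 2-matching $Y_t$ of $G_{S\cup\{(T,t)\}}$ with $|M|+1$ edges.

## 6 The algorithm

### 6.1 The subroutines

We specify three subroutines by what they produce. Their constructions are in Section 7.1.

**Proposition 4** (removing a triangle). *Let $N$ be a 2-matching of a graph $H$, and let $T\in\operatorname{tri}(N)$. Suppose that for each $t\in V(T)$ we are given a tri-free 2-matching $Y_t$ of $H_{\{(T,t)\}}$ with $|Y_t|=|N|$. Then we can find a 2-matching $N'$ of $H$ with $|N'|=|N|$ and $\operatorname{tri}(N')\subseteq\operatorname{tri}(N)-\{T\}$.*

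**Proposition 5** (augmenting or fitting). *Let $A$ and $N$ be 2-matchings of a graph $H$, with $A$ tri-free and $|N|>|A|$. We can find a tri-free 2-matching $X$ of $H$ such that either*

*(a) $d_X=d_A+\chi_u+\chi_v$ for some nodes $u,v$, possibly equal; or*

*(b) $d_X=d_A$, and $|X\cap T|\in\{0,2\}$ for some $T\in\operatorname{tri}(N)$.*

**Proposition 6** (closing triangles). *Let $M$ be a tri-free 2-matching of $G$ that fits a packing $S$, and let $X$ be a tri-free 2-matching of $G_S$.*

*(a) If $d_X=d_{M_S}+\chi_u+\chi_v$, we can find $S'\subseteq S$ with $|S'|\le2$ and a tri-free 2-matching $Y$ of $G_{S'}$ with $|M|+1$ edges.*

*(b) If $d_X=d_{M_S}$, we can find a tri-free 2-matching $Y$ of $G$ with $|M|$ edges that fits $S$ and agrees with $X$ on the edges common to $G$ and $G_S$.*

### 6.2 The Main Algorithm

**Input:** A graph $G$.

**Output:** A tri-free 2-matching $M$ and a packing $S$ with $|M|=\nu(G_S)$.

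**Step 0:** Set $M:=\emptyset$. There are no records.

**Step 1:** Set $S:=\emptyset$.

**Step 2:** Compute a maximum 2-matching $N$ of $G_S$. If $|N|=|M|$, output $M$ and $S$ and stop. Otherwise, discard edges of $N$ until $|N|=|M|+1$.

**Step 3:** While $N$ contains a triangle $T$ such that $(T,t)$ is blocked for all three $t\in V(T)$, obtain the three $Y_t$ from the records, apply Proposition 4 in $G_S$, and set $N:=N'$.

**Step 4:** Apply Proposition 5 in $G_S$ to $M_S$ and $N$, obtaining $X$.

1. In outcome (a), obtain $(S',Y)$ from Proposition 6(a). If $S'=\emptyset$, set $M:=Y$ and erase all records. Otherwise, add the record $(S',Y)$. Go to Step 1.

2. In outcome (b), with triangle $T\in\operatorname{tri}(N)$, replace $M$ by the 2-matching $Y$ of Proposition 6(b). Choose $t\in V(T)$ such that $(T,t)$ is not blocked, and add $(T,t)$ to $S$. Go to Step 2.

**End.**

## 7 Proofs

### 7.1 The subroutines

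Propositions 4 and 5 rest on the same lemma. Let $Z$ be a 2-matching and let $T\in\operatorname{tri}(Z)$. Call a 2-matching $X$ a *variant* of $Z$ at $T$ if
$$X\cap T=\emptyset,\qquad \operatorname{tri}(X)\subseteq\operatorname{tri}(Z),\qquad d_X=d_Z\ \text{ outside }V(T).$$

**Lemma 1.** *Suppose that for each $t\in V(T)$ we are given a variant $X_t$ with $d_{X_t}(t)>0$. Then we can find a 2-matching $Z'$ with $d_{Z'}=d_Z$, $\operatorname{tri}(Z')\subseteq\operatorname{tri}(Z)-\{T\}$ and $|Z'\cap T|\in\{0,2\}$.*

*Proof.* The set $Z-T$ is a variant with degree 0 on $V(T)$. When one variant is moved toward another, the nodes $u,v$ of Proposition 1 lie in $V(T)$, because the degrees agree elsewhere. So the result is again a variant.

Start with $X=Z-T$. While the degrees of $X$ on $V(T)$ are all even and some $t\in V(T)$ has degree 0, move $X$ toward $X_t$ at $t$. Such a move either gives $t$ degree 1, or gives it degree 2 and changes no other degree. Hence we stop after at most three moves.

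If $X$ now has degree 2 throughout $V(T)$, take $Z'=X$.

Otherwise, $d_X(t)=1$ for some $t\in V(T)$. Move $Z-T$ toward $X$ at $t$. The outcome is $(+)$ because $Z-T$ has degree 0 on $V(T)$, and $v\ne t$ because $d_X(t)=1$. We obtain a variant with degrees $1,1,0$ on $V(T)$. Add the two edges of $T$ at the node of degree 0. By Observation 1, this creates no triangle. □

*Proof of Proposition 4.* Fix $t\in V(T)$. At each of the two nodes of $V(T)-t$, delete one edge of $Y_t$ if there is one, choosing the stub of $(T,t)$ whenever it is present. What remains is a tri-free 2-matching $B_t$ of $H$ that avoids $T$ and has degree at most 1 on $V(T)-t$. Also,
$$|B_t|\ge|N|-2>|N-T|.$$

Apply Proposition 2 to $N-T$ and $B_t$. It gives a 2-matching $X_t\subseteq(N-T)\cup B_t$ with $|N|-2$ edges and $\operatorname{tri}(X_t)\subseteq\operatorname{tri}(N)-\{T\}$. Since $N-T$ has degree 0 on $V(T)$, the degrees of $X_t$ on $V(T)$ sum to at most 2, and they are at most 1 on $V(T)-t$.

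Suppose $d_{X_t}(t)\le1$ for some $t$. Then all three degrees are at most 1, and one of them is 0. Adding the two edges of $T$ at that node gives $N'$, by Observation 1.

Otherwise, $d_{X_t}=d_{N-T}+2\chi_t$ for all three $t$. Each $X_t$ is then a variant of $N$ at $T$, and Lemma 1 gives $N'$. □

*Proof of Proposition 5.* If $A$ contains two edges of some triangle of $N$, then (b) holds with $X=A$. So assume that $A$ contains at most one edge of each triangle of $N$.

Proposition 2 gives a 2-matching $N'$ with $d_{N'}=d_A+\chi_u+\chi_v$ and $\operatorname{tri}(N')\subseteq\operatorname{tri}(N)$. Add to $H$ two auxiliary nodes $x,y$ and the edges $ux,xy,yv$. Put
$$A^+=A+ux+yv,\qquad Z=N'+xy.$$
These are 2-matchings with the same degree vector, and $A^+$ is tri-free.

Suppose $Z$ contains a triangle $T$. Then $T\in\operatorname{tri}(N)$, so $A^+$ contains at most one edge of $T$. Hence $A^+-T$ is a variant of $Z$ at $T$ with positive degree at all three nodes of $T$. Apply Lemma 1 with this variant as every $X_t$, and replace $Z$ by $Z'$. The degrees are unchanged and $\operatorname{tri}(Z)$ shrinks, so we can repeat until $Z$ is tri-free.

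Let $X$ be the set of edges of the final $Z$ that belong to the original graph $H$. Since $x$ and $y$ have degree 1, the remaining edges of $Z$ are either $xy$ alone, or $ux$ and $yv$. In the first case, (a) holds. In the second case, $d_X=d_A$ and at least one triangle was removed. The last triangle removed has zero or two edges in $X$, so (b) holds. □

*Proof of Proposition 6.* The *ends* are the list $u,v$ in case (a) and the empty list in case (b). For $\sigma\in S$ and $w\in V$, let $\ell_\sigma(w)\ge0$ be the degree lost at $w$ when the edges of $M$ in $\sigma$ are replaced by stubs. Thus
$$d_M(w)=d_{M_S}(w)+\sum_{\sigma\in S}\ell_\sigma(w).$$

Start with $S'=\emptyset$ and treat each end $w$ in turn. If $w$ is a new node of $G_S$, put into $S'$ the member of $S$ that created it. If $w\in V$, put into $S'$ one further member $\sigma$ with $\ell_\sigma(w)>0$, provided one remains. Then $|S'|\le2$, and $S'=\emptyset$ in case (b).

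Let $(T,t)\in S-S'$. Its two new nodes have the same degrees in $X$ as in $M_S$. So $X$ contains both of its stubs if $|M\cap T|=2$, and neither if $M\cap T=\emptyset$. Replace these stubs by $M\cap T$. Doing this for all of $S-S'$ gives an edge set $Y$ of $G_{S'}$ with $|Y|=|X|$.

If $w\in V$ occurs $j$ times among the ends, then
$$d_Y(w)=d_X(w)+\sum_{\sigma\in S-S'}\ell_\sigma(w)=d_M(w)+j-\sum_{\sigma\in S'}\ell_\sigma(w).$$
By the choice of $S'$, either the first sum is 0 or the second sum is at least $j$. In both cases $d_Y(w)\le2$, so $Y$ is a 2-matching.

By Observation 1, no restored edge lies in a triangle of $Y$. Since $X$ is tri-free, so is $Y$. In case (b), $Y$ agrees with $M$ on the triangles of $S$ and with $X$ on all other edges of $G$, as required. □

### 7.2 The Main Algorithm

**Proposition 7.** *Every step of the Main Algorithm can be carried out, and A1–A3 hold at each execution of Step 2.*

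*Proof.* After Step 1 we have $S=\emptyset$, so $M$ fits $S$, and A3 holds because keys are nonempty. In Step 2, the maximum 2-matching has at least $|M|$ edges by Proposition 3. Step 3 ends because each round reduces the number of triangles in $N$. After it, every triangle of $N$ has an unblocked choice of tip, as Step 4, part 2 requires.

In that part, the new $M$ fits $S$ and agrees with $X$ on $T$. Hence it fits $S\cup\{(T,t)\}$, which gives A1. Property A3 persists because $(T,t)$ is not blocked. Finally, A2 holds for each new record by Proposition 6(a), and all records are erased whenever $|M|$ changes. □

**Proposition 8.** *Let $\tau$ be the number of triangles of $G$. Step 2 is executed at most*
$$(|V|+1)\,(9\tau^2+1)\,(|E|/3+1)$$
*times, and the Main Algorithm runs in polynomial time.*

*Proof.* The cardinality of $M$ never decreases, and it takes at most $|V|+1$ values.

While $|M|$ stays fixed, each return to Step 1 adds a record. Its key is a subset of the current $S$, so by A3 it differs from all existing keys. There are $3\tau$ tipped triangles and hence at most $9\tau^2$ possible keys.

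Between executions of Step 1, each return to Step 2 enlarges the packing $S$, and $|S|\le|E|/3$. This proves the bound.

We have $\tau\le|V||E|/3$. Each graph $G_S$ has at most $|V|+|E|$ nodes and at most $|E|$ edges. Each execution of Step 3 has at most $|V|/3$ rounds, since the triangles of $N$ are node-disjoint. So each step takes polynomial time. □

*Proof of Theorem 1.* By Propositions 7 and 8, the algorithm stops in polynomial time with a tri-free 2-matching $M$ and a packing $S$ such that $|M|=\nu(G_S)$. Proposition 3 gives $\nu_3(G)\le\nu(G_S)=|M|$. Hence $M$ is maximum. □

### 7.3 The min-max theorem

*Proof of Theorem 3.* The first equality follows from Proposition 3 and the output of the algorithm. For the second, apply (1) to $G_S$. Moving a new node into $W$, from $U$ or from a piece, saves at least 1, while its stub then costs at most 1. So the minimum in (1) is attained with all new nodes in $W$.

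Among the triples minimizing $h$, choose one with $|S|+|V-U-W|$ least. We use two facts about the value of $h$.

(i) Adding an edge that meets $U$, or that has both endnodes in one piece, does not change the value.

(ii) Replacing a stub at $b$ by an edge $bc$, with $c\in V$, does not increase the value. This is clear if $c\in W$ or if $bc$ meets $U$. If $b\in W$ and $c$ lies in a piece, we save 1 and pay at most 1. If both nodes lie in pieces, then $p(b)$ drops by 1 and two pieces may merge. Here we use $\lfloor(i+j-1)/2\rfloor\le\lfloor i/2\rfloor+\lfloor j/2\rfloor$.

Removing $(T,t)$ from $S$ amounts to turning its stubs into two edges of $T$, as in (ii), and then adding the third edge. Any edge of $T$ can be chosen as the third. By (i), it can be added at no cost if $T$ meets $U$, if $T$ has two nodes in one piece, or if $T$ misses $U\cup W$. Our choice of triple excludes all three cases. In particular, $T$ has a node in $W$.

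If $t\notin W$, make that node the tip instead. The lost stub saves 1, the new stub costs at most 1, and the pieces do not change. Thus we may assume C1.

Next, let $v$ lie in a piece $K$. Moving $v$ to $U$ costs 2 and lowers the contribution of $K$ to at most
$$|K|-1+\lfloor(p(K)-p(v))/2\rfloor.$$
This saves at least 2 if $p(v)\ge2$, or if $p(v)=1$ and $p(K)$ is even. Finally, if $K=\{v\}$ and $p(v)=1$, then moving $v$ to $W$ leaves $h$ unchanged. Each of these moves would contradict our choice of triple, so C2 and C3 hold. □

**Note** (tri-blossom clusters). Theorem 3 yields the formula of [7, Theorem 2], namely that $2\nu_3(G)$ is the minimum of $\alpha=\alpha_1+\alpha_2+\alpha_3+\alpha_4-\alpha_5$. In this note only, we use the definitions of [7, Sections 3 and 4].

Take any choice of $U,W,\mathcal T,\mathcal C,R^*$ allowed there, and put $W'=W-R^*$. Let $S$ consist of the triangles of $\mathcal T_3$ and the tri-petals of $\mathcal C^*$, each with a tip in $W'$. For the triple $(S,U,W')$, each center is a piece $K$, and $p(K)$ is its number of petals, which is odd. The other pieces partition $R\cup R^*$.

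Let $t_j$ count the members of $S$ with exactly $j$ nodes in $W'$. Let $g$ count the edges inside $W'$ that lie in no member of $S$. Each node of $R^*$ carries one stub in place of two triangle edges. The definitions therefore give
$$\begin{aligned}
\alpha_1&=4|U|,\\
\alpha_2+\alpha_4&=\sum_{\text{centers }K}\bigl(2|K|+p(K)-1\bigr)+2(g+t_2+3t_3),\\
\alpha_3&=\sum_{\text{other pieces }K}\bigl(2|K|+p(K)\bigr)+|R^*|,\\
\alpha_5&=|R^*|+2t_3.
\end{aligned}$$
The graph $G_S$ has $g+t_2+2t_3$ edges inside $W'_S$. So $\alpha-2h(S,U,W')$ is the number of pieces with odd $p(K)$ that are not centers. In particular, $\alpha\ge2\nu_3(G)$.

Conversely, take a minimizing triple with C1–C3. Let $\mathcal T$ consist of the triangles of $S$, and let $R^*=\emptyset$. Each component of $G-U-W$ is either a piece with $p(K)=0$, or a union of pieces with odd $p(K)$ joined by edges of triangles in $\mathcal T$. Let $\mathcal C$ consist of the components of the second kind. By C1–C3, each of them forms, with its petals, a tri-blossom cluster whose centers are its pieces. For this choice, $\alpha=2h=2\nu_3(G)$.
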